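# The price of ignoring a bounded likelihood ratio in RKHS regression with irregular eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Pathak and Wainwright studied covariate shift with likelihood ratio at most $B$. They showed that kernel ridge regression, which never uses the ratio, is minimax optimal up to a logarithm, provided the kernel eigenvalues are regular. We show that this proviso cannot be removed, whatever the estimator. An estimator that knows the target distribution attains their benchmark rate for every eigenvalue sequence. In contrast, for every $B>1$ we construct a bounded kernel and a source distribution on which every estimator that does not know the target misses this rate by a factor $\exp(\frac16\sqrt{\log n})$, for some fixed target and regression function and infinitely many sample sizes $n$. This holds even if the estimator knows the source distribution and the exact target eigenvalues. A minimax loss exceeding every power of $\log n$ also occurs, infinitely often, for some eigenvalue sequences of the form $j^{-2\alpha+o(1)}$, even with polynomially many unlabeled target points. Finally, when the ratio lies in $[1/2,B]$, with $B\ge64$ and $n\ge\exp(C\log^2B)$, the worst-case loss is exactly of order $B$. The examples are built from lines over finite fields and minors of Hankel matrices.

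## 1 Introduction

Under covariate shift, a regression function is learned from data whose covariates follow a source distribution $P$, and the fit is scored under a different target distribution $Q$. The target is often unavailable at training time, and the likelihood ratio $dQ/dP$ is hard to estimate. It is therefore important to know when this information can be dispensed with.

Ma, Pathak and Wainwright [11] gave an answer for regression over a reproducing kernel Hilbert space (RKHS). If $dQ/dP\le B$, then unweighted kernel ridge regression (KRR), tuned using only $B$ and the kernel eigenvalues under $Q$, comes within a factor $\log n$ of the minimax rate. Their upper and lower bounds match when the eigenvalues are *regular*, a restriction they point out in their closing discussion.

One might expect this restriction to reflect only a weakness of ridge regression. Even without covariate shift, ridge regression can be much worse than projection onto principal components [3], and projection attains the minimax rate without any regularity. This raises two questions. Can some other estimator extend the guarantee of [11] to all eigenvalue sequences, perhaps with more logarithmic factors? If not, how much is lost by not knowing the target?

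### 1.1 Contributions and overview

Call an estimator *blind* if it may depend on the kernel, on $P$, on $B$ and on the eigenvalue sequence, but not otherwise on $Q$. We compare blind estimators with the benchmark rate of [11]. An estimator that knows $Q$ attains this rate for all eigenvalue sequences (Proposition 1). Throughout, the kernel is bounded by one and the noise is standard Gaussian.

Theorem 1 is a lower bound for blind estimators that applies to every eigenvalue sequence. It can exceed the benchmark when a drop in the spectrum is followed by a long plateau. As a consequence, no blind estimator is optimal up to logarithmic factors for certain sequences $\mu_j=j^{-2\alpha+o(1)}$ (Corollary 1).

Theorem 2 exhibits the failure on a problem that does not change with $n$. For any fixed $B>1$, however close to one, the loss is at least $\exp(\frac16\sqrt{\log n})$ infinitely often.

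Theorem 3 treats likelihood ratios in $[1/2,B]$. Here a blind estimator can disregard the shift altogether and lose only a factor $O(B)$. We show that, in the worst case, nothing better is possible once $n$ is quasi-polynomial in $B$. In our example, knowing the target gives risk $O(B/n)$, while every blind estimator has worst-case risk $\Omega(B^2/n)$.

### 1.2 Related work

The optimality theory of [11] was extended to other losses by Feng et al. [6], again for regular kernels. Wang [14] and Weill and Wang [15] tune the ridge parameter using unlabeled target data. Knowledge of the target is also unnecessary for minimax rates in the classification model of Kpotufe and Martinet [9] and in well-specified parametric models [7].

Another line of work treats the target as given. Lei, Hu and Lee [10] construct near-minimax linear estimators from the target covariance. Pathak, Wainwright and Xiao [13] characterize minimax rates over ellipsoids for a given design law and error norm. Lower bounds that fix the target cannot measure the cost of not knowing it. We know of no earlier result showing that this cost exceeds logarithmic factors for a bounded kernel and a bounded likelihood ratio.

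The condition $dQ/dP\le B$ says that $Q$ is a mixture component of $P$ with weight $1/B$. Hiding one such component among many is a standard device in list-decodable estimation [4].

Our algebraic ingredient comes from the theory of high-dimensional expanders. Following work of Golowich [8] and of Dikstein, Liu and Wigderson [5], Mao [12] constructed expanding sets of directions together with many functions that are affine along them, using maximal minors of matrices attached to algebraic curves. Lemma 1 below is a version of Mao's construction for the projective line, where the matrices are Hankel. We include a proof because we need a field of growing size. Our contribution is the regression problem built on this object and the lower bounds that follow from it.

**Notation.** We write $\|h\|_Q^2=\int h^2\,dQ$. Logarithms are natural unless marked otherwise, and $I(\cdot\,;\cdot)$ denotes mutual information. An integer $q$ is *admissible* if it is a power of two and $q\ge64$. For such $q$ we set
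$$N_q:=2^{18(\log_2q)^2}.$$

## 2 Background and problem formulation

### 2.1 Regression under bounded covariate shift

Let $\mathscr K$ be a measurable kernel on a space $\mathcal X$, with $\sup_x\mathscr K(x,x)\le1$ and separable RKHS $\mathcal H$. We observe $n$ independent pairs
$$x_i\sim P,\qquad y_i\mid x_i\sim\mathcal N(f^\star(x_i),1),\qquad\text{where }\|f^\star\|_{\mathcal H}\le1 .$$
The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f^\star\|_Q^2$. We write $\rho=dQ/dP$.

Let $\mu_1(Q)\ge\mu_2(Q)\ge\cdots$ be the eigenvalues of $\mathscr K$ in $L^2(Q)$, with orthonormal eigenfunctions $\phi_j$. In $L^2(Q)$ we have $f^\star=\sum_j\theta_j\phi_j$ with $\sum_j\theta_j^2/\mu_j(Q)\le1$. Sums involving eigenfunctions run over positive eigenvalues only.

An *eigenvalue sequence* is a nonincreasing, nonnegative sequence $\mu=(\mu_j)_{j\ge1}$ with $\sum_j\mu_j\le1$. Given $\mathscr K$ and $P$, the class of targets is
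$$\mathcal Q(\mu,B):=\{Q:\ \rho\le B,\ \ \mu_j(Q)\le\mu_j\text{ for all }j\}.$$

### 2.2 The benchmark rate

Define
$$R_n(\mu,B):=\min_{d\ge0}\Big\{\mu_{d+1}+\frac{Bd}{n}\Big\}.\tag{1}$$
With $d(\delta):=\min\{j:\mu_j\le\delta^2\}$, the rate in [11, Theorem 2] is $\inf_{\delta>0}\{\delta^2+Bd(\delta)/n\}$, which equals $R_n+B/n$. The extra term affects only constants in our examples.

A sequence is *regular* if $\sum_{j>d(\delta)}\mu_j\le c\,d(\delta)\delta^2$ for all $\delta$, with $c$ a universal constant. This is the condition under which [11] shows that KRR attains the rate up to a logarithm. When the target is known, a standard weighted projection attains it with no such condition.

**Proposition 1.** *For $Q\in\mathcal Q(\mu,B)$ and $d\ge0$, let*
$$\tilde f_d=\sum_{j\le d}\hat\theta_j\phi_j,\qquad\hat\theta_j=\frac1n\sum_{i=1}^n\rho(x_i)y_i\phi_j(x_i).$$
*Then $\mathbb E\|\tilde f_d-f^\star\|_Q^2\le\mu_{d+1}+2Bd/n$. In particular, the minimizing $d$ in (1) gives risk at most $2R_n(\mu,B)$.*

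*Proof.* Each $\hat\theta_j$ is unbiased for $\theta_j$. Since $|f^\star|\le1$, its variance is at most $\frac Bn\mathbb E_Q[(1+(f^\star)^2)\phi_j^2]\le2B/n$. The omitted coefficients contribute $\sum_{j>d}\theta_j^2\le\mu_{d+1}$. ∎

### 2.3 Blind estimators

A blind estimator may depend on $(\mathscr K,P,\mu,B)$ and on the labeled sample. We also allow it $m\ge0$ independent unlabeled draws from $Q$; the setting of [11] is $m=0$. It may be randomized, and its output need not lie in $\mathcal H$. In particular, it may tune itself separately at each test point. The blind minimax risk is
$$\mathfrak M_{n,m}(\mu,B):=\sup_{\mathcal X,\mathscr K,P}\ \inf_{\hat f}\ \sup_{Q\in\mathcal Q(\mu,B)}\ \sup_{\|f^\star\|_{\mathcal H}\le1}\mathbb E\|\hat f-f^\star\|_Q^2 .$$
If the supremum over $Q$ were moved in front of the infimum, Proposition 1 would bound the result by $2R_n(\mu,B)$.

## 3 Lower bounds for bounded likelihood ratios

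We first give a bound for general eigenvalue sequences. We then show that the phenomenon occurs on a single fixed problem.

### 3.1 A lower bound for every eigenvalue sequence

**Theorem 1.** *Let $\mu$ be an eigenvalue sequence, let $B>1$, and let $n,d\ge1$ be integers. Let $q$ be admissible and $N=N_q$. If $mN\mu_{dN}\le q$, then*
$$\mathfrak M_{n,m}(\mu,B)\ \ge\ \frac16\min\Big\{\mu_d,\ \ q\,\frac{Bd}{n},\ \ q\,\mu_{dN},\ \ \frac{B-1}{dN}\Big\}.\tag{2}$$

The proof is in Section 5.3.

The benchmark $R_n$ is within a factor two of $\max_{d\ge1}\min\{\mu_d,Bd/n\}$. In (2), the variance term $Bd/n$ is multiplied by $q$. For this gain to be realized, the spectrum must extend far enough beyond index $d$, as measured by the third term. The fourth term ensures that the construction has total mass at most one.

The important feature is that $N_q$ is only quasi-polynomial in $q$. A slight perturbation of a Sobolev spectrum is therefore enough to rule out optimality up to logarithms.

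**Corollary 1.** *Fix $B>1$, $\alpha>1/2$, $\gamma\in(0,1/2)$ and $\beta<\frac{2\alpha}{2\alpha+1}$. There is an eigenvalue sequence with $\mu_j\le j^{-2\alpha}$ and $\mu_j=j^{-2\alpha+o(1)}$ such that, for infinitely many $n$ and all $m\le n^\beta$,*
$$\mathfrak M_{n,m}(\mu,B)\ge\exp\big((\log n)^\gamma\big)\,R_n(\mu,B).$$

*Proof.* Fix $\gamma'\in(\gamma,1/2)$. For admissible $q$, put $d_q=\lceil\exp((\log q)^{1/\gamma'})\rceil$, so that $\log N_q=o(\log d_q)$ as $q\to\infty$. Choose infinitely many values of $q$ for which the intervals $[d_q,d_qN_q]$ are disjoint.

Let $\nu_j=j^{-2\alpha}/\zeta(2\alpha)$. Set $\mu_j=\nu_{d_qN_q}$ when $d_q<j\le d_qN_q$ for a chosen $q$, and $\mu_j=\nu_j$ otherwise. This is an eigenvalue sequence with the stated decay.

Fix a large chosen $q$, and write $d=d_q$, $N=N_q$ and $\eta=\nu_{dN}$. Take $n=\lceil Bd/\eta\rceil$. Then $\eta/2\le Bd/n\le\eta$, so $R_n\le2\eta$. Also $\mu_d=N^{2\alpha}\eta\ge q\eta$. Moreover $(B-1)/(dN)\ge q\eta$ for large $q$, because $(dN)^{2\alpha-1}/q\to\infty$. Theorem 1 therefore gives
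$$\mathfrak M_{n,m}\ge\frac{q\eta}{12}\ge\frac q{24}R_n\qquad\text{whenever }m\le\frac q{N\eta}.$$
Finally, $n=d^{2\alpha+1+o(1)}$. Hence, for large $q$, we have $q/(N\eta)=d^{2\alpha+o(1)}\ge n^\beta$ and $q/24\ge\exp((\log n)^\gamma)$. ∎

The sequence in Corollary 1 is not regular, although it obeys a polynomial upper bound. The polynomial rate in [11, Corollary 1] remains valid for it as an upper bound.

### 3.2 Blind estimators are sub-optimal on a fixed problem

In the definition of $\mathfrak M_{n,m}$, the hard instance may change with $n$. The next result fixes the kernel, both distributions and the regression function.

**Theorem 2.** *For every $B>1$, there are a kernel $\mathscr K\le1$ on a countable set, a source distribution $P$ and an eigenvalue sequence $\mu$ with the following property. Let $(\hat f_n)$ be any sequence of blind estimators, where $\hat f_n$ uses $n$ labeled source points and at most $\exp(\frac16\sqrt{\log n})$ unlabeled target points. Then there are a target $Q$, with $\rho\le B$ and eigenvalues exactly $\mu$, and a function $f^\star$ with $\|f^\star\|_{\mathcal H}\le1$, such that*
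$$\mathbb E\|\hat f_n-f^\star\|_Q^2\ \ge\ \exp\Big(\tfrac16\sqrt{\log n}\Big)\,R_n(\mu,B)\qquad\text{for infinitely many }n.$$

The proof is in Section 5.4.

When $B=1$ we have $Q=P$, so the estimator of Proposition 1 is blind and has risk at most $2R_n$. Thus the loss appears as soon as $B$ exceeds one.

## 4 Likelihood ratios bounded on both sides

Theorem 2 uses likelihood ratios that are very small on part of the space. Suppose now that $\rho\ge1/2$ as well. The eigenvalues under $P$ are then controlled by those under $Q$, so one can fit optimally in $L^2(P)$ and pay a factor $B$ to change measure. In the worst case, this crude approach cannot be improved.

**Theorem 3.**

*(a) For every $(\mathscr K,P,\mu,B)$ and $n$, there is a blind estimator with $m=0$ whose risk is at most $2B\,R_n(\mu,B)$, for all $Q\in\mathcal Q(\mu,B)$ with $\rho\ge1/2$ and all $\|f^\star\|_{\mathcal H}\le1$.*

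*(b) Let $B\ge64$ and $n\ge B\cdot2^{18(\log_2B)^2}$. There are $\mathscr K\le1$, $P$ and $\mu$, with $R_n(\mu,B)\le\frac{5B}{2n}$, such that every blind estimator with $m\le B$ satisfies*
$$\mathbb E\|\hat f-f^\star\|_Q^2\ \ge\ \frac{B^2}{8n}\ \ge\ \frac B{20}\,R_n(\mu,B)$$
*for some $Q\in\mathcal Q(\mu,B)$ with $\rho\ge1/2$ and some $\|f^\star\|_{\mathcal H}\le1$.*

The proof is in Section 5.5.

The kernel in part (b) has finite rank. There is no conflict with [11], because its regularity constant grows with the rank.

## 5 Proofs

All three lower bounds use one building block. Its source covariance is isotropic, and each target has a single eigenvalue about $q$ times larger than the rest. The regression function points along the corresponding eigenvector. An estimator that knows the target has one coefficient to learn, whereas a blind estimator must also learn the direction.

A direction chosen among $N$ coordinate axes would hide only $\log N$ nats. We use a family of directions that hides at least $q^3$ nats, in dimension $N=\exp(O(\log^2q))$.

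### 5.1 The building block

Fix an admissible $q$, and write $N=N_q$ and $F=\mathbb F_q$. Let $\chi(z)=(-1)^{\mathrm{Tr}_{F/\mathbb F_2}(z)}$. This is a nontrivial additive character of $F$.

**Lemma 1.** *There are an $F$-vector space $U$ with $|U|=N$, a set of directions $\mathcal V\subset U\setminus\{0\}$, and an $F$-vector space $\mathcal C$ of functions $U\to F$ with $\dim\mathcal C\ge q^3$, such that:*

*(i) every nontrivial additive character of $U$ is identically one on $Fv$ for at most a fraction $2/q$ of the directions $v\in\mathcal V$;*

*(ii) for all $g\in\mathcal C$, $u\in U$ and $v\in\mathcal V$, there is a slope $\partial g(u,v)\in F$ with*
$$g(u+\tau v)=g(u)+\tau\,\partial g(u,v)\qquad\text{for all }\tau\in F.$$

We prove this in Appendix A. A *line* is a pair $\ell=(u,v)\in U\times\mathcal V$. We also write $\ell$ for its point set $u+Fv$. A random line means a uniformly distributed pair.

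The covariate space of the block is $U\times\mathcal V\times F$, with uniform distribution $P_0$. A covariate $(u,v,b)$ consists of a line and a candidate slope. Its feature is the unit vector
$$\Phi(u,v,b)=\frac1{\sqrt q}\sum_{\tau\in F}\chi(b\tau)\,e_{u+\tau v}\ \in\mathbb R^U,$$
where $(e_z)_{z\in U}$ is the standard basis.

For $g\in\mathcal C$, let $\theta_g=N^{-1/2}(\chi(g(z)))_{z\in U}$, which is also a unit vector. By (ii) and orthogonality of characters,
$$f_g(u,v,b):=\langle\theta_g,\Phi(u,v,b)\rangle=\sqrt{q/N}\ \chi(g(u))\ \mathbf 1\{b=\partial g(u,v)\}.\tag{3}$$
Let $T_g$ be $P_0$ conditioned on $b=\partial g(u,v)$, and set $Q_g=(P_0+T_g)/2$. Then
$$\frac{dQ_g}{dP_0}\in\Big\{\frac12,\ \frac{q+1}2\Big\},\qquad\|f_g\|_{P_0}^2=\frac1N.\tag{4}$$

The next two lemmas are proved in Sections 5.6 and 5.7.

**Lemma 2 (Spectrum).** *The eigenvalues of $\mathbb E_{Q_g}[\Phi\Phi^\top]$ do not depend on $g$. The largest equals $\frac{q+1}{2N}$, and the other $N-1$ lie in $[\frac1{2N},\frac3{2N}]$.*

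**Lemma 3 (Unpredictability).** *Let $g$ be uniform on $\mathcal C$, and let $Z$ be any random element with $I(g;Z)\le q^2$. Every estimator $\hat f$ based on $Z$ satisfies*
$$\mathbb E\|\hat f-f_g\|_{T_g}^2\ge\Big(1-\frac8q\Big)\frac qN.$$

The zero function has error exactly $q/N$. Lemma 3 thus says that $q^2$ nats of information about $g$ are almost useless for prediction.

### 5.2 Combining blocks

Take finitely or countably many blocks. Block $k$ has:

- a field size $q_k$ and a dimension $N_k:=N_{q_k}$;
- a source mass $p_k>0$ and a target mass $w_k>0$;
- a kernel scale $\kappa_k\in(0,1]$ and a signal coefficient $a_k>0$.

Assume that $\sum_kp_k$, $\sum_kw_k$ and $\sum_ka_k^2$ are each at most one.

Let $\mathcal X$ be the disjoint union of the blocks and one extra point $\circ$. A point $x$ in block $k$ has feature $\kappa_k\Phi(x)$, placed in the $k$th summand of the Hilbert sum $\bigoplus_k\mathbb R^{N_k}$. The point $\circ$ has feature zero. Let $\mathscr K$ be the inner product of features, so that $\mathscr K\le1$.

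For $\mathbf g=(g_k)$, define $P$, $Q_{\mathbf g}$ and $f_{\mathbf g}$ on block $k$ to be
$$p_kP_0,\qquad w_kQ_{g_k},\qquad a_k\kappa_kf_{g_k},$$
respectively. Any remaining mass goes to $\circ$, and $f_{\mathbf g}(\circ)=0$. The function $f_{\mathbf g}$ is represented by the vector $\bigoplus_ka_k\theta_{g_k}$, so $\|f_{\mathbf g}\|_{\mathcal H}\le1$. Neither $\mathscr K$ nor $P$ depends on $\mathbf g$. By (4),
$$\frac{w_k}{2p_k}\le\rho\le\frac{w_k(q_k+1)}{2p_k}\qquad\text{on block }k.\tag{5}$$

The nonzero kernel eigenvalues are those of the second-moment operator of the features. By Lemma 2, they do not depend on $\mathbf g$. Block $k$ contributes one eigenvalue equal to
$$\Delta_k:=\frac{w_k\kappa_k^2(q_k+1)}{2N_k},\tag{6}$$
and $N_k-1$ eigenvalues of size at most $3\Delta_k/(q_k+1)$.

**Lemma 4.** *Draw the $g_k$ independently and uniformly, and generate the data with $f^\star=f_{\mathbf g}$ and $Q=Q_{\mathbf g}$. Suppose that block $k$ satisfies*
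$$\frac{np_ka_k^2\kappa_k^2}{2N_k}+mw_k\log q_k\le q_k^2.\tag{7}$$
*Then every blind estimator obeys*
$$\mathbb E\int_{\text{block }k}(\hat f-f_{\mathbf g})^2\,dQ_{\mathbf g}\ \ge\ \tfrac12a_k^2\Delta_k.$$

*Proof.* Let $Z$ consist of both samples and the estimator's internal randomness. Form a reference law for $Z$ by making two changes on block $k$: replace the regression function by zero, and replace $Q_{g_k}$ by $P_0$. This law depends only on the other coordinates $\mathbf g_{-k}$.

By (4), the Kullback–Leibler divergence of the true law of $Z$ given $\mathbf g$ from the reference law is at most the left side of (7). Since $g_k$ is independent of $\mathbf g_{-k}$,
$$I(g_k;Z)\le I(g_k;Z\mid\mathbf g_{-k})\le q_k^2.$$
Apply Lemma 3 to $\hat f/(a_k\kappa_k)$ restricted to block $k$, and use $Q_{g_k}\ge T_{g_k}/2$. The expected loss on the block is at least
$$\frac{w_k}2\,a_k^2\kappa_k^2\cdot\frac78\cdot\frac{q_k}{N_k}\ \ge\ \frac12a_k^2\Delta_k.\qquad∎$$

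### 5.3 Proof of Theorem 1

Let $\Delta$ be one third of the minimum in (2). We may assume $\Delta>0$. Use $d$ blocks, each with field size $q$ and
$$\kappa=1,\qquad a^2=\frac1d,\qquad p=\frac{N\Delta}B,\qquad w=\frac{2N\Delta}{q+1}.$$

*Masses and likelihood ratio.* We have $w\le N\mu_{dN}$, so $dw\le dN\mu_{dN}\le\sum_j\mu_j\le1$. Also $dp\le(B-1)/B$, so $P(\circ)\ge1/B$ and $\rho(\circ)\le B$. On the blocks, (5) gives $\rho\le B$.

*Eigenvalues.* By (6), there are $d$ eigenvalues equal to $\Delta\le\mu_d$. The next $d(N-1)$ are at most $3\Delta/q\le\mu_{dN}$, and all others vanish. Hence $Q_{\mathbf g}\in\mathcal Q(\mu,B)$ for every $\mathbf g$.

*Risk.* The left side of (7) is
$$\frac{n\Delta}{2Bd}+mw\log q\ \le\ \frac q6+q\log q\ \le\ q^2.$$
Summing Lemma 4 over the $d$ blocks shows that the average risk is at least $\Delta/2$. This proves (2). ∎

### 5.4 Proof of Theorem 2

**Step 1: The instance.** Choose admissible $q_1<q_2<\cdots$ recursively so that
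$$q_k\ge\max\Big\{2B,\ \ 2^{k^2},\ \ \frac{2^kB(D_k+1)}{B-1}\Big\},\qquad\text{where }D_k:=\sum_{l<k}N_l.\tag{8}$$
Set
$$\kappa_k=1,\qquad a_k^2=2^{-k},\qquad p_k=2^{-k}\Big(1-\frac1B\Big),\qquad w_k=\frac{2Bp_k}{q_k+1}\le p_k.$$
Then $P(\circ)=1/B$. Together with (5), this gives $\rho\le B$ everywhere. Let $\mu$ be the common eigenvalue sequence of the targets $Q_{\mathbf g}$. By (6), $\Delta_k=2^{-k}(B-1)/N_k$.

**Step 2: The benchmark.** Put $n_k=N_kq_k^2$. For $l>k$ we have $N_l\ge q_kN_k$, and hence $\Delta_l\le\Delta_k/q_k$. So at most $D_k+1$ eigenvalues exceed $3\Delta_k/q_k$: those of the earlier blocks, and the largest one of block $k$. Taking $d=D_k+1$ in (1) and using (8),
$$R_{n_k}(\mu,B)\le\frac{3\Delta_k}{q_k}+\frac{B(D_k+1)}{N_kq_k^2}\le\frac{4\Delta_k}{q_k}.\tag{9}$$

The definition of $N_k$ gives
$$\log q_k=\Big(\sqrt{\tfrac{\log2}{18}}+o(1)\Big)\sqrt{\log n_k}.$$
The constant here exceeds $1/6$, and $2^k=q_k^{o(1)}$ by (8). Therefore
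$$\frac{2^{-k}q_k}{16}\ge\exp\Big(\tfrac16\sqrt{\log n_k}\Big)\qquad\text{for all large }k.\tag{10}$$

**Step 3: A single bad target.** For large $k$, (10) shows that $\hat f_{n_k}$ uses at most $q_k$ unlabeled points. The left side of (7) is then at most $q_k^2/2+q_k\log q_k\le q_k^2$.

On block $k$ we have $|f_{\mathbf g}|\le a_k\sqrt{q_k/N_k}$. Let $\bar f_k$ be $\hat f_{n_k}$ clipped to this range, which can only decrease the loss on that block. Define
$$L_k(\mathbf g):=\frac1{a_k^2\Delta_k}\,\mathbb E\Big[\int_{\text{block }k}(\bar f_k-f_{\mathbf g})^2\,dQ_{\mathbf g}\ \Big|\ \mathbf g\Big].$$
Then $0\le L_k\le4w_kq_k/(N_k\Delta_k)\le8$. Lemma 4 gives $\mathbb EL_k\ge1/2$ for all large $k$. By the reverse Fatou lemma, $\mathbb E[\limsup_kL_k]\ge1/2$.

Hence some $\mathbf g$ has $L_k(\mathbf g)\ge1/4$ for infinitely many $k$. Take $Q=Q_{\mathbf g}$ and $f^\star=f_{\mathbf g}$. For these $k$, (9) yields
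$$\mathbb E\|\hat f_{n_k}-f^\star\|_Q^2\ \ge\ \frac{2^{-k}\Delta_k}4\ \ge\ \frac{2^{-k}q_k}{16}\,R_{n_k}(\mu,B).$$
Combining this with (10) completes the proof. ∎

### 5.5 Proof of Theorem 3

**Part (a).** If $\rho\ge1/2$, then $\|h\|_P^2\le2\|h\|_Q^2$ for all $h$. The min–max principle gives $\mu_j(P)\le2\mu_j$.

Use the estimator of Proposition 1 with target $P$, taking $d$ to be the minimizer in $R_n(\mu,B)$. This estimator is blind. Its $L^2(P)$ risk is at most $2\mu_{d+1}+2d/n\le2R_n(\mu,B)$, and its $L^2(Q)$ risk is at most $B$ times as large.

**Part (b).** Let $q$ be the power of two in $(B/2,B]$, which is admissible. Use one block with $p=w=a=1$ and $\kappa^2=N_qB/n\le1$, and discard the null point $\circ$. By (5), $1/2\le\rho\le B$. Let $\mu$ be the common eigenvalue sequence. By (6),
$$\mu_1=\frac{(q+1)B}{2n}\ge\frac{B^2}{4n},\qquad\mu_2\le\frac{3B}{2n}.$$
Taking $d=1$ in (1) gives $R_n\le5B/(2n)$.

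The left side of (7) is at most $B/2+B\log q\le q+2q\log q\le q^2$. Lemma 4 now gives an average risk of at least $\mu_1/2\ge B^2/(8n)$. ∎

### 5.6 Proof of Lemma 2

Under $P_0$, averaging over $b$ removes the off-diagonal entries of $\Phi\Phi^\top$. Averaging over $u$ then gives $\mathbb E_{P_0}[\Phi\Phi^\top]=\mathbf I/N$.

Let $S_g$ be the diagonal sign matrix with entries $\chi(g(z))$. Under $T_g$ the line is uniform, and $\chi(b\tau)=\chi(g(u))\chi(g(u+\tau v))$. Thus $\Phi=\pm q^{-1/2}S_g\mathbf 1_\ell$, and
$$\mathbb E_{T_g}[\Phi\Phi^\top]=S_gAS_g,\qquad\text{where }A:=\tfrac1q\,\mathbb E_\ell[\mathbf 1_\ell\mathbf 1_\ell^\top].$$

The characters $\psi$ of $U$ take values $\pm1$ and form an orthogonal basis of $\mathbb R^U$. The average of $\psi$ over the line $u+Fv$ is
$$\psi(u)\,\mathbf 1\{\psi\equiv1\text{ on }Fv\}.\tag{11}$$
Let $\lambda_\psi$ be the fraction of $v\in\mathcal V$ with $\psi\equiv1$ on $Fv$. Given $v$, each point of $U$ lies on the random line with probability $q/N$. It follows from (11) that $A\psi=(q/N)\lambda_\psi\psi$.

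The eigenvalues of $\mathbb E_{Q_g}[\Phi\Phi^\top]$ are therefore $(1+q\lambda_\psi)/(2N)$. The trivial character has $\lambda_\psi=1$. All others have $0\le\lambda_\psi\le2/q$, by Lemma 1(i). ∎

### 5.7 Proof of Lemma 3

For a line $\ell=(u,v)$, consider the linear map
$$W_\ell:\mathcal C\to F^2,\qquad W_\ell(g)=\big(g(u),\,\partial g(u,v)\big).$$
We use the following fact, which is proved at the end of this section. For every subspace $\mathcal C'\subset\mathcal C$ of dimension at least two,
$$\mathbb P_\ell\big(W_\ell(\mathcal C')=F^2\big)\ge1-\frac4q.\tag{12}$$

**One line.** For a fixed line $\ell=(u,v)$, write $\varepsilon=\chi(g(u))$ and $b=\partial g(u,v)$, and define
$$r(\ell):=\mathbb E\big(\sqrt{N/q}\ \hat f(u,v,b)-\varepsilon\big)^2\ge0.$$
By (3), the risk in the lemma equals $(q/N)\,\mathbb E_\ell\,r(\ell)$.

Suppose that $W_\ell(g)$ is uniform on $F^2$. Then $\varepsilon$ is a uniform sign independent of $b$. Optimality of the conditional mean and Pinsker's inequality give
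$$r(\ell)\ge1-\mathbb E\big[\mathbb E[\varepsilon\mid Z,b]^2\big]\ge1-2I(\varepsilon;Z,b).$$
Moreover, $I(\varepsilon;Z,b)=I(\varepsilon;Z\mid b)\le I(W_\ell(g);Z)$. Hence
$$r(\ell)\ge1-2I(W_\ell(g);Z).\tag{13}$$

**Many lines.** Let $J=q^3/2$. Draw independent random lines $\ell_1,\dots,\ell_J$, independently of $(g,Z)$. Put $\mathcal C_1=\mathcal C$ and $\mathcal C_j=\bigcap_{i<j}\ker W_{\ell_i}$ for $j>1$. Then
$$\dim\mathcal C_j\ge q^3-2(j-1)\ge2.$$
Call $j$ *fresh* if $W_{\ell_j}(\mathcal C_j)=F^2$. This event depends only on the lines, and by (12) it has probability at least $1-4/q$.

Now fix the lines. Given the values $W_{\ell_i}(g)$ for $i<j$, the function $g$ is uniform on a coset of $\mathcal C_j$. So if $j$ is fresh, $W_{\ell_j}(g)$ is uniform and independent of those values. The values at the fresh indices are thus mutually independent, which implies
$$\sum_{j\text{ fresh}}I(W_{\ell_j}(g);Z)\le I(g;Z)\le q^2.$$
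Summing (13) over the fresh indices, and using $r\ge0$ for the others,
$$\sum_{j=1}^Jr(\ell_j)\ge\#\{j\text{ fresh}\}-2q^2.$$
Average over the lines and divide by $J$. This gives
$$\mathbb E_\ell\,r(\ell)\ge1-\frac4q-\frac{2q^2}J=1-\frac8q,$$
as required.

**Proof of the bound (12).** For a real function $h$ on $U$, let $h_\ell$ be its average over $\ell$. Expanding $h$ in characters and using (11),
$$\operatorname{Var}(h_\ell)=\sum_{\psi\ne1}\lambda_\psi\,\hat h(\psi)^2\le\frac2q\operatorname{Var}_U(h).\tag{14}$$

Fix a nonzero $g\in\mathcal C$. Let $z<1$ be the fraction of $U$ on which $g$ vanishes, and let $z_\ell$ be the corresponding fraction of $\ell$. Then $\mathbb Ez_\ell=z$, and (14) gives $\operatorname{Var}(z_\ell)\le\frac2qz(1-z)$.

Since $g$ is affine on each line, $z_\ell\in\{0,1/q,1\}$. Consequently,
$$\Big(1-\frac2q\Big)z(1-z)\le z(1-z)-\operatorname{Var}(z_\ell)=\mathbb E[z_\ell(1-z_\ell)]\le\frac{1-z}q.$$
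Thus $z\le1/(q-2)$. By Chebyshev's inequality,
$$\mathbb P_\ell\big(W_\ell(g)=0\big)=\mathbb P(z_\ell=1)\le\frac2q\cdot\frac z{1-z}\le\frac2{q(q-3)}.$$

It suffices to prove (12) when $\dim\mathcal C'=2$. In that case $W_\ell$ fails to be onto only if it annihilates a nonzero element of $\mathcal C'$. Up to scalar multiples there are $q+1$ such elements. The failure probability is therefore at most $\frac{2(q+1)}{q(q-3)}\le\frac4q$. ∎

## 6 Discussion

The guarantee of [11], that a bound on the likelihood ratio suffices for optimality up to logarithms, does not extend to arbitrary eigenvalue sequences. The benchmark rate remains attainable when the target is known. Without that knowledge the loss can exceed every power of $\log n$, for any estimator and regardless of computational cost.

Two questions remain open. First, we do not know whether the loss can be a power of $n$ for bounded kernels and unit noise. The present construction cannot achieve this. Any direction set satisfying Lemma 1(i) spans $U$, so every $g\in\mathcal C$ is multi-affine in a suitable basis. Hence $\dim\mathcal C\le2^{\dim U}$, and $\dim\mathcal C\ge q$ already forces $|U|\ge q^{\log_2q}$.

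Second, Theorem 1 gives a sufficient condition for a loss, but it does not show that every irregular sequence incurs one. It would be interesting to characterize the sequences for which blind estimators attain the benchmark.

## A Proof of Lemma 1

The construction follows the idea of Mao [12]. The linear independence of maximal Hankel minors is classical (see [1]), and we give a direct argument. We use only basic facts about traces and characters of finite fields [2].

Let $E=\mathbb F_{q^2}\supset F$, $k=3\log_2q$ and $s=3k$. Since $q\ge64$, we have $s\le q$. Take $U=E^s$, with coordinates $u_0,\dots,u_{s-1}$, and regard it as a vector space over $F$. Then $|U|=q^{2s}=N_q$. Set
$$\mathcal V=\{c\,(1,a,\dots,a^{s-1}):\ a\in E,\ c\in E\setminus\{0\}\}.$$
Distinct pairs $(a,c)$ give distinct directions. Let $\mathcal C$ be the space of all functions $U\to F$ that satisfy (ii).

**Property (i).** Every nontrivial character of $U$ has the form
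$$u\mapsto\chi\Big(\mathrm{Tr}_{E/F}\sum_i\xi_iu_i\Big)\qquad\text{for some }\xi\in E^s\setminus\{0\}.$$
Write $\xi(a)=\sum_i\xi_ia^i$. The character is identically one on $Fv$ exactly when $\mathrm{Tr}_{E/F}(c\,\xi(a))=0$.

For uniform $a$, we have $\xi(a)=0$ with probability at most $s/q^2\le1/q$. Otherwise $c\,\xi(a)$ is uniform on $E\setminus\{0\}$, and its trace vanishes with probability $\frac{q-1}{q^2-1}\le\frac1q$. This proves (i).

**The dimension of $\mathcal C$.** Consider the $k\times2k$ Hankel matrix
$$H(u)=(u_{i+j})_{0\le i<k,\ 0\le j<2k}.$$
For each set of columns $\Gamma=\{j_0<\dots<j_{k-1}\}$, let $M_\Gamma(u)$ be the corresponding $k\times k$ minor. For $v\in\mathcal V$, the matrix $H(v)=(c\,a^ia^j)$ has rank one. Therefore $M_\Gamma(u+\tau v)$ is a polynomial of degree at most one in $\tau$.

We claim that these minors are linearly independent over $E$. Give the variable $u_l$ the integer weight $l^2$, and give a monomial the sum of the weights of its factors. The term of $M_\Gamma$ indexed by a permutation $\pi$ has weight $\sum_i(i+j_{\pi(i)})^2$. By the rearrangement inequality, this is uniquely maximized at the identity. Thus $M_\Gamma$ has a unique heaviest monomial, $\prod_iu_{i+j_i}$, with coefficient one. This monomial determines $\Gamma$, because the indices $i+j_i$ are strictly increasing.

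In any nontrivial linear combination of the minors, choose a participating minor whose heaviest monomial has the largest weight. That monomial occurs in no other participating minor, so it cannot cancel. The combination is therefore a nonzero polynomial of degree $k<|E|$, and hence a nonzero function on $E^s$. This proves the claim.

Finally, fix a basis $\{1,\omega\}$ of $E$ over $F$, and write $M_\Gamma=g_\Gamma+\omega g'_\Gamma$ with $F$-valued functions $g_\Gamma$ and $g'_\Gamma$. Both are affine in $\tau\in F$ along every line, so both lie in $\mathcal C$. The $E$-span of $\mathcal C$ thus contains all the minors, and
$$\dim_F\mathcal C\ge\binom{2k}{k}\ge2^k=q^3.\qquad∎$$
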